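# The Sample Complexity of Nearest Neighbor Search Under Uncertainty in Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Nearest Neighbor Search under Uncertainty (NNSU), distances are seen only through noisy, unbiased measurements. Existing guarantees either ignore the triangle inequality or depend on an intrinsic dimension, and they can exceed the true cost by a factor polynomial in the dataset size $n$. This paper determines the cost on every finite metric space. We define an explicit constant $K$ that measures how strongly distances can concentrate. A near neighbor query needs $\Omega(K)$ oracle calls, and an efficient rule answers it with $O(K\log(n/\delta))$ calls. For distances in $[0,1]$, unit noise and failure probability $\delta\le 1/n$, this rule is optimal up to a universal constant on every dataset. A second algorithm, whose only parameter is $\delta$, finds the exact nearest neighbor and adapts to the individual query. With exact distances, a deterministic rule is within $O(\log n)$ of the best randomized strategy for every dataset and every approximation factor. The methods use preprocessing nearly quadratic in $n$, and we prove that this is necessary.

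## 1 Introduction

This paper asks how many noisy measurements a given dataset requires for nearest neighbor search. Consider an image collection that is searched by asking people to rate how different two images are. Ratings among the stored images can be collected once and reused, while ratings that involve a new image must be bought for each search. Every rating is noisy. By the triangle inequality, it also says a little about many images that were not rated. We would like to know which ratings to request, and how few will do. The same question arises for network delays and for randomized estimates of expensive distances.

Mason, Tripathy and Nowak (2021) formalized this setting as NNSU, with the goal of optimal dependence on the size and geometry of the dataset. We study that goal with no assumption on the geometry.

> **Dataset-Optimal NNSU – Problem Statement:** An $n$-point metric space $X$ and a query point $q$ are accessible through an oracle that returns noisy, unbiased distances. Give one algorithm that, on every $X$, searches with about as few oracle calls as the best algorithm designed for that $X$.

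Two natural approaches fall short. Treating the points as unrelated bandit arms costs at least $n$ calls. Descending a hierarchy of covers costs a power of the expansion constant, which can be of order $n$. Remark 9 gives a dataset on which both bounds are at least linear, although $\Theta(\log(n/\delta))$ calls are necessary and sufficient. An optimal method must be willing to measure points far from $q$, and it must add up weak evidence across many such points.

### 1.1 Related Work

Mason et al. (2021) adapt the cover tree of Beygelzimer et al. (2006). They state a near-linear build cost and a query cost of $O(c^{17}\log(n)\log(n/\delta)\kappa)$. Here $c$ is the expansion constant, and $\kappa$ is bounded in terms of the gap between the two nearest points and the smallest distance in $X$. They give no lower bound. Mason et al. (2019) use noisy triangle inequalities to learn nearest neighbor graphs. LeJeune et al. (2019) and Bagaria et al. (2021) estimate each distance separately, at a cost at least linear in $n$.

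For exact distances, the closest result is due to Krauthgamer and Lee (2005). For approximation factors below $7/5$, they show that polylogarithmic query time with polynomial space is possible exactly when the doubling dimension is $O(\log\log n)$. They also show that doubling dimension fails to characterize coarser approximations. Searching with a full distance table goes back to Vidal (1986), and Yianilos (1993) chooses pivots by their spread. Hetland (2020) shows that the cheapest proof of the answer to a fixed range query is a minimum dominating set. His greedy guarantee needs an oracle that predicts the effect of each pivot. Chávez et al. (2001) and Pestov (2012) relate the failure of particular indexes to concentration of distances. Our results show that, for oracle calls, concentration is the only obstruction.

Several of our tools come from active learning and sequential testing. Our certificate cost is a version of the characteristic time of Chernoff (1959) and Garivier and Kaufmann (2016), which governs the limit $\delta\to0$. Comparing search with certification through a majority hypothesis is the idea of Hegedűs (1995) and Hellerstein et al. (1996). Indyk (2001) uses a related dichotomy between separators and dense clusters. Multiplicative weights are standard in noisy search (Nowak, 2011; Emamjomeh-Zadeh et al., 2016) and in testing by betting (Waudby-Smith and Ramdas, 2024).

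Chen et al. (2024) characterize interactive problems over convex model classes, up to the logarithm of a covering number, by an optimization over the whole class. Theorem 8 is in that spirit, with an explicit formula, an efficient algorithm and a regime of constant-factor optimality. The benchmark in Theorem 11 is modeled on order-oblivious optimality for bandits (Chen et al., 2017). Work on Lipschitz bandits gives instance-dependent regret bounds through the geometry of near-optimal regions (Kleinberg et al., 2008; Potfer and Perchet, 2026).

### 1.2 Main Contributions

1. We determine the cost of a noisy near neighbor query on every metric space within a factor $O(\log(n/\delta))$. For bounded distances and $\delta\le1/n$, we determine it within a constant (Theorem 8).
2. We give an algorithm for the exact nearest neighbor whose only parameter is $\delta$. Up to logarithmic factors, it matches any competitor that is told the metric, the nearest distance and, with a slack of 5, a bound on the number of points within each distance of the query. The hint is only required not to exclude any answer (Theorem 11).
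3. For exact distances, we characterize the number of distance evaluations within $O(\log n)$ for every approximation factor. This includes the range in which doubling dimension fails (Theorem 14).
4. We show that near-optimal queries on all metrics require nearly quadratic preprocessing (Theorem 13).

The main idea is geometric. Whenever the search cannot find a useful measurement, the uninformative answers can be assembled into a single valid query point. That point is hard for every algorithm.

### 1.3 Notation

Let $(X,d)$ have $n\ge2$ points. We identify a query point $q$ with the function $f=d(q,\cdot)$ on $X$. As in the black-box model of Krauthgamer and Lee, a *query* is any function consistent with the triangle inequality (Katětov, 1988):

$$|f(x)-f(z)|\le d(x,z)\le f(x)+f(z)\qquad\text{for all }x,z\in X.\tag{1}$$

An oracle call returns a distance plus independent, zero-mean, $\sigma$-subGaussian noise, whose law may depend on the pair. By rescaling we take $\sigma=1$, except where we discuss exact distances ($\sigma=0$). Lower bounds for $\sigma=1$ use standard Gaussian noise. A *query call* measures $f(p)$ at some *pivot* $p\in X$. A *build call* measures a distance within $X$. Set

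$$\phi(t)=\min\{1,\max\{t,0\}\}\ \text{ if }\sigma=1,\qquad \phi(t)=\mathbf 1\{t>0\}\ \text{ if }\sigma=0.$$

For $0\le r<R$, the *$(r,R)$-near neighbor problem* (cf. Indyk and Motwani, 1998) asks for a point $p$ with $f(p)<R$. The answer NONE is also allowed when $\min f>r$. Throughout, $\delta\le1/10$, logarithms are natural unless marked, and implied constants are universal.

## 2 Pivots and Concentration for Nearest Neighbor Search

If $f(x)\le r$, then $|f(p)-d(p,x)|\le r$ for every pivot $p$. So a pivot with value $y$ gives evidence against $x$ when the *margin* $|y-d(p,x)|-r$ is positive. For a probability distribution $\mu$ on $X$, the average evidence from one call is

$$V_\mu(p,y)=\sum_x\mu(x)\,\phi\big(|y-d(p,x)|-r\big)^2 .$$

**Definition 1.** The *concentration constant* $K=K(r,R)$ of $X$ is given by

$$\frac1K=\inf_\mu\ \max_{p\in X}\ \inf_{y\ge R}\ V_\mu(p,y).$$

Thus $K$ is large when, under some distribution, the distances from every pivot concentrate within $r$ of a value at least $R$. Taking $p$ to be the heaviest point of $\mu$ shows that $1\le K\le n\,\phi(R-r)^{-2}$.

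**Definition 2.** The *certificate cost* of a query $g$ with $\min g>r$ is

$$C_r(g)=\min\Big\{\sum_p t_p:\ t\ge0,\ \ \sum_p t_p\,\phi\big(|g(p)-d(p,x)|-r\big)^2\ge1\ \text{ for all }x\Big\}.$$

This is the cost of confirming that no point is within $r$, for someone who has already guessed $g$. By the minimax theorem,

$$1/C_r(g)=\min_\mu\max_pV_\mu(p,g(p)).\tag{2}$$

We use three ways of constructing queries. The first plants a neighbor at any chosen point. All proofs are in Appendix B.

**Lemma 3 (Planting).** Let $g$ be a query with $\min g>r$, and let $x\in X$. Then

$$g_x(p)=\operatorname{median}\{d(p,x)-r,\ g(p),\ d(p,x)+r\}$$

is a query whose unique nearest neighbor is $x$, at distance $r$. Moreover, $g_x\ge\min\{g,\ r+d(x,\cdot)\}$ and $|g_x(p)-g(p)|=\max\{0,\ |g(p)-d(p,x)|-r\}$.

Definition 1 chooses $y$ separately for each pivot, with no regard for (1). The second construction shows that enforcing (1) costs only a factor of 3. For $\sigma=1$, put

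$$\psi(t)=\operatorname{sgn}(t)\,\phi(|t|-r),\qquad F_p(y)=\sum_x\mu(x)\,\psi(d(p,x)-y).$$

The function $F_p$ is continuous and nonincreasing from $1$ to $-1$, so its zeros form a compact interval. Let $m(p)$ be the midpoint of this interval, a location estimate in the sense of Huber (1964). The *balanced value* of $p$ is $g^\mu(p)=\max\{m(p),R\}$. By construction,

$$F_p(g^\mu(p))\le0,\quad\text{with equality unless }g^\mu(p)=R.\tag{3}$$

**Lemma 4 (Balanced query).** The function $g^\mu$ is a query, and $V_\mu(p,g^\mu(p))\le3V_\mu(p,y)$ for all $p$ and all $y\ge R$. A query $g^\mu\ge R$ with this property also exists when $\sigma=0$. Consequently,

$$\sup_{g\ge R}C_r(g)\ \le\ K(r,R)\ \le\ 3\sup_\mu C_r(g^\mu).$$

The third construction uses quantities that do not depend on $r$. Take a nonempty $A\subseteq X$ and finitely many pairs $(k_j,\epsilon_j)$, with integers $1\le k_j\le|A|$ and $\epsilon_j\ge0$. Define

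$$\begin{aligned}a(p)&=\min_j\big\{(k_j\text{-th smallest }d(p,x),\ x\in A)+\epsilon_j\big\},\\ b(p)&=\max_j\big\{(k_j\text{-th largest }d(p,x),\ x\in A)-\epsilon_j\big\}.\end{aligned}\tag{4}$$

**Lemma 5 (Quantile query).** If $b-a\le2r$ on $X$, then $h=a+r$ is a query. For each $p$ and $j$, at most $2(k_j-1)$ points $x\in A$ have $|h(p)-d(p,x)|>r+\epsilon_j$.

## 3 The Bandit Pivot Table Algorithm for NNSU

The data structure is a table $\hat d$ of estimated distances within $X$, which can be requested at any accuracy $\xi$. `Balanced-Find-Near` answers near neighbor queries. `Quantile-Find-Nearest` finds the exact nearest neighbor.

### 3.1 Finding a Near Neighbor

Algorithm 1 keeps a weight on each point. In each round it picks the most informative pivot $p$, and each point bets on whether $f(p)$ lies above or below the balanced value. A true neighbor's bets are favorable. By (3), the stakes cancel on average, and a small fee then drives the total weight down.

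The exception is a pivot with $f(p)<R$, which can raise the total weight. Such a pivot is itself a valid answer. A random audit, of constant expected cost, catches it with probability proportional to the damage it does.

**Algorithm 1:** `Balanced-Find-Near`$(r,R,\delta)$

Let $L=\log(C_1n/\delta)$. The universal constants $\lambda$ and $C_1$ are fixed in Appendix B.2. Start with $w_x=1$ for all $x$ and $\xi=1$. Repeat the following round.

1. *Select.* Let $\mu=w/\sum_xw_x$. Compute $V_\mu$, $\psi$ and $g^\mu$ with $(\hat d,r+\xi)$ in place of $(d,r)$. Let $p$ maximize $V_\mu(p,g^\mu(p))$, and call the maximum $v$. If $\sqrt v<2\xi$, halve $\xi$ and redo this step.
2. *Bet.* Let $y=g^\mu(p)$ and $u_x=\psi(\hat d(p,x)-y)$. Call $p$ twice, obtaining $Y$ and $Y'$. Set
$$Z=\frac{Y-y}{1+|Y'-y|},\qquad w_x\leftarrow w_x\exp\big(\lambda u_xZ-\lambda u_x^2/6\big).$$
3. *Audit.* The levels are the integers $j\ge0$ with $\theta_j:=2^j\sqrt v/48\le1$. Choose level $j$ with probability $\pi_j=2^jv/(100L)$, and no level with the remaining probability. If $j$ is chosen, average $\lceil8(L+2j)/\theta_j^2\rceil$ fresh calls to $p$. **Return** $p$ if the average is at most $R-\theta_j/2$.
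4. *Stop.* If $\sum_xw_x\le\delta/2$, **return** NONE.

The audit is well defined because $\sum_j\pi_j\le0.96\sqrt v/L\le1$.

### 3.2 Finding the Nearest Neighbor

Algorithm 2 keeps a lower confidence bound $\ell(x)$ on each $f(x)$. For a set $A$ of candidates, it tries two kinds of pivot. The first maximizes $b-a$, and so separates $A$ as widely as possible. The second is drawn from the list of pivots sorted by $a$, with probability inversely proportional to rank. This harmonic choice lets the method adapt to the number of points that crowd the query at each distance.

**Algorithm 2:** `Quantile-Find-Nearest`$(\delta)$

Let $\Gamma=3+\log_2n$ and $\epsilon_j=2^{-j}$. Run epochs $J=1,2,\dots$, each with fresh query calls. In epoch $J$, set $M=4^J$, $\xi=\epsilon_J/8$, $L_J=\log(64nJ^3/\delta)$ and $\ell\equiv0$.

For $1\le j\le J$, to *probe* $(p,j)$ is to average $\lceil128\cdot4^jL_J\rceil$ calls to $p$ into $\hat f_{p,j}$, and then to set

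$$\ell(x)\leftarrow\max\{\ell(x),\ |\hat f_{p,j}-\hat d(p,x)|-\epsilon_j/4\}\quad\text{for all }x.$$

A probe repeated within an epoch reuses its estimate. The epoch proceeds as follows.

1. Repeat $\lceil16\Gamma^3M\rceil$ times:
   - Sort $X$ by increasing $\ell$. The *blocks* are rank $1$ and the rank intervals $(2^{i-1},2^i]$ for $1\le i\le\log_2n$. Let $A$ be a uniformly random block.
   - Compute $\hat a$ and $\hat b$ from $\hat d$ by (4), with $k_j=\lceil4^j|A|/M\rceil$ for $1\le j\le J$. The *low probe* of $p$ uses an index $j$ attaining $\hat a(p)$. Its *high probe* uses one attaining $\hat b(p)$.
   - Form a weighted list. The low and high probes of a maximizer of $\hat b-\hat a$ each get weight $1$. For $i=1,\dots,n$, the low probe of the pivot with the $i$-th smallest $\hat a$ gets weight $1/i$.
   - Draw an entry $(p,j)$ in proportion to its weight. Execute it with probability $4^{-j}$.
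2. Let $\hat x$ minimize $\ell$, and probe $(\hat x,J)$. **Return** $\hat x$ if $\ell(x)>\hat f_{\hat x,J}+\epsilon_J/4$ for every $x\ne\hat x$.

### 3.3 Building the Table

For $i\ge0$, the level-$i$ table averages $\lceil2\cdot4^i\log(4n^2(i+1)^2/\delta)\rceil$ calls for each pair. A request for accuracy $\xi=2^{-i}$ builds level $i$, unless that level or a finer one is already stored. Only the finest level is kept, and all queries share it.

## 4 Theoretical Guarantees of Bandit Pivot Table

We consider memory, accuracy, query calls and build calls in turn.

### 4.1 Memory

**Lemma 6.** The structure stores $O(n^2)$ numbers. With probability at least $1-\delta$, every level $i$ has error at most $2^{-i}$ on every pair.

This single event serves all queries. The remaining guarantees for Algorithms 1 and 2 are conditional on it.

### 4.2 Accuracy

**Lemma 7.** On any query, each of Algorithms 1 and 2 returns a wrong answer with probability at most $\delta$.

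### 4.3 Query Time Complexity

Let $T_\delta(r,R)$ be the optimal worst-case expected number of query calls for the $(r,R)$-near neighbor problem on $X$ with error at most $\delta$. The optimum is over algorithms that know $d$ exactly and have unlimited time and memory.

**Theorem 8.** For every finite metric space and all $0\le r<R$:

(a) `Balanced-Find-Near` makes $O(K\log(n/\delta))$ query calls in expectation, on every query.

(b) $T_\delta(r,R)\ge K/30$. This also holds for $\sigma=0$.

(c) If $\operatorname{diam}X\le1$ and $R-r\le1$, then $T_\delta(r,R)\ge\frac23K\log\frac1{2.4\delta}$.

In particular, under the conditions of (c) and for $\delta\le1/n$,

$$T_\delta(r,R)=\Theta\big(K(r,R)\log(1/\delta)\big),$$

and `Balanced-Find-Near` attains this rate.

The algorithm does not need to know $K$. Selecting a pivot takes $O(n^2\log n)$ arithmetic operations, since each $F_p$ is piecewise linear with $O(n)$ breakpoints.

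**Remark 9.** Take a graph in which any two vertices differ in their adjacency to at least $n/3$ others. A large random graph has this property. Put distance $1/2$ on edges and $1$ on non-edges. The expansion and doubling constants are $\Omega(n)$, yet $K(1/8,1/4)=O(1)$ and $T_\delta(1/8,1/4)=\Theta(\log(n/\delta))$. This example also shows that the $\log n$ in (a) cannot be removed.

We next turn from the worst query on a dataset to the individual query. Let $f$ have a unique nearest neighbor $x^*$ at distance $r$, and let the second nearest point be at distance $R=r+\Delta$.

**Definition 10.** The *crowding* of $f$ is $N_f(t)=|\{z\ne x^*:f(z)\le t\}|$. The *hardness* of $f$ is

$$H(f)=\sup\big\{C_r(g):\ g\text{ is a query with }|\{z:g(z)\le t\}|\le4N_f(t)\text{ for all }t\big\}.$$

Call such a $g$ *admissible*. Every admissible $g$ is at least $R$, and $\max\{f,R\}$ is admissible. Hence $1\le H(f)\le K(r,R)$.

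For the benchmark, let $\mathcal Q(r,N)$ consist of the queries that have a unique nearest neighbor at distance $r$ and crowding at most $N$. Let $\mathrm{OPT}(r,N)$ be the optimal worst-case expected number of calls for finding the nearest neighbor with probability $9/10$ on this class. The competitor knows $d$, $r$ and $N$, and may fail outside the class.

The hint $(r,N)$ is *neutral* if every point of $X$ is the answer to some query in $\mathcal Q(r,N)$. Some such condition is needed, because otherwise the hint alone could name the answer.

**Theorem 11.** For every finite metric space and every query $f$ with a unique nearest neighbor:

(a) The expected number of query calls made by `Quantile-Find-Nearest` is

$$O\left(H(f)\,\log^4(n)\,\log\frac{n\log(2H(f))}{\delta}\right).$$

(b) For every neutral $(r,N)$ with $f\in\mathcal Q(r,N)$, we have $H(f)\le200\,\mathrm{OPT}(r,5N)$.

If the isometries of $X$ act transitively, then $(r,N_f)$ is always neutral. Adding a large constant turns any 1-Lipschitz function into a query, so the theorem also covers best-arm identification in Lipschitz bandits on any finite metric space.

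The hardness is bounded by both of the classical complexity measures. Recall that the expansion constant of a set is the least $c\ge2$ such that doubling the radius of a ball centered in the set multiplies its cardinality by at most $c$.

**Corollary 12.** We have $H(f)\le4\sum_{z\ne x^*}\phi(f(z)-r)^{-2}$. If $X\cup\{q\}$ has expansion constant $c$, then $H(f)=O(c^4(1+\Delta^{-2}))$.

Compared with the bound of Mason et al. (2021), the resulting query cost has a smaller power of $c$, no dependence on the smallest distance in $X$, and more logarithmic factors.

### 4.4 Build Time Complexity

**Theorem 13.** (a) Any number of $(r,R)$-near neighbor queries together trigger $O(n^2K\log(n\log(2K)/\delta))$ build calls. A run of Algorithm 2 triggers $O(n^2H\log(n)\log(n\log(2H)/\delta))$ build calls in expectation, where $H=H(f)$.

(b) Let $n$ be large, and let $s$ be a power of two with $2\le s\le n/(6\log_2n)$. There is a family of $n$-point metrics, all with $K(1/8,1/4)=O(\log n)$, with the following property. Suppose a scheme makes at most $P$ calls before a query arrives and at most $Q$ calls afterwards, and solves the $(1/8,1/4)$-near neighbor problem on this family with probability $9/10$. Then, even with exact distances,

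$$P\ge\frac{n^2}{360\,s\log_2s}\qquad\text{or}\qquad Q\ge\frac s6-1.$$

So any scheme whose query cost is within polylogarithmic factors of optimal on every metric needs $n^2/\operatorname{polylog}n$ build calls.

### 4.5 Extension to Search with Exact Distances

Let $\sigma=0$ and $\alpha\ge1$. An $\alpha$-approximate nearest neighbor is a point $p$ with $f(p)\le\alpha\min f$. Define

$$K_\alpha=\sup\{K(r,R):\ r\ge0,\ R>\alpha r\}.$$

**Theorem 14.** On every finite metric space, the deterministic polynomial-time rule `Two-Pivot` of Appendix A finds an $\alpha$-approximate nearest neighbor with $O(K_\alpha\log n)$ query calls. Every randomized algorithm with success probability $9/10$ has worst-case expected cost at least $K_\alpha/70$.

Thus, for every approximation factor, a family of datasets can be searched with polylogarithmically many distance evaluations if and only if $K_\alpha$ is polylogarithmic. Unlike the theorem of Krauthgamer and Lee, this statement does not promise polylogarithmic running time.

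## 5 Conclusion

One concentration constant governs the oracle cost of near neighbor search on every finite metric space, with or without noise. Searching costs only a logarithmic factor more than certifying the hardest empty ball. A refinement of this principle gives an exact nearest neighbor algorithm that adapts to each query.

Our guarantees count oracle calls, so they matter most when measurements are much more expensive than arithmetic. The lower bounds allow every query consistent with the triangle inequality. Queries known to lie in a particular ambient space may be easier. It remains open to characterize that case, and to reduce the factor $\log^4n$ in Theorem 11.

## A Additional Methods and Pseudocode

This method is for $\sigma=0$ and uses the exact table $d$.

**Algorithm 3:** `Two-Pivot`$(\alpha)$

Start with $A=X$ and $M=1$. While $A\ne\emptyset$:

1. Let $k=\lceil|A|/M\rceil$. Compute $a$ and $b$ by (4) with the single pair $(k,0)$.
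2. Call a minimizer $p_1$ of $a$ and a maximizer $p_2$ of $b-a$. Let $U$ be the smallest value of $f$ seen so far.
3. Delete from $A$ every $x$ with $\alpha|f(p_i)-d(p_i,x)|\ge U$ for $i=1$ or $i=2$.
4. If fewer than $k$ points were deleted, double $M$.

**Return** a pivot with value $U$.

## B Proofs

### B.1 Constructing queries

**Proof of Lemma 3.** A median of 1-Lipschitz functions is 1-Lipschitz. With $D=d(p,p')$, we have

$$d(p,x)\mp r\ge D-(d(p',x)\pm r),\qquad g(p)\ge D-g(p').$$

Taking medians of the three inequalities gives $g_x(p)\ge D-g_x(p')$. So $g_x$ is a query. The value $g_x(p)$ is the projection of $g(p)$ onto $[d(p,x)-r,\ d(p,x)+r]$. This gives the last two claims and $g_x(x)=r$. The lower bound on $g_x$ then gives $g_x(p)>r$ for $p\ne x$. ∎

**Proof of Lemma 4.** Write $m(p)=\Lambda(d(p,\cdot))$, where $\Lambda(u)$ is the midpoint of the zero set of $y\mapsto\sum_x\mu(x)\psi(u_x-y)$. Since $\psi$ is odd and nondecreasing, $\Lambda$ is monotone and satisfies $\Lambda(t\pm u)=t\pm\Lambda(u)$ for constants $t$. With $D=d(p,p')$, apply $\Lambda$ to

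$$D-d(p',\cdot)\le d(p,\cdot)\le D+d(p',\cdot).$$

This shows that $m$ satisfies (1). Taking the maximum with $R$ preserves (1). Monotonicity also gives $0\le m\le\operatorname{diam}X$.

Fix $p$, let $y_0=g^\mu(p)$, and write $E$ for the average over $x\sim\mu$. Put

$$\beta=\phi(y_0-d(p,x)-r),\qquad \gamma=\phi(d(p,x)-y_0-r).$$

Define $\beta'$ and $\gamma'$ in the same way at $y$. Then $V_\mu(p,y_0)=E\beta^2+E\gamma^2$, and $E\gamma\le E\beta$ by (3).

Suppose $y>y_0$, and let $s=\phi(y-y_0)$. Since $0\le\gamma-\gamma'\le s$, we have $\gamma^2\le\gamma'^2+2s\gamma$. Also $\beta'\ge\beta$, and $\beta'\ge s$ whenever $\beta>0$, so $s\beta\le\beta'^2$. Therefore

$$V_\mu(p,y_0)\le E\beta'^2+E\gamma'^2+2sE\beta\le3V_\mu(p,y).$$

If $R\le y<y_0$, then $E\gamma=E\beta$ by (3), and the same argument applies with $\beta$ and $\gamma$ exchanged.

For $\sigma=0$, apply the result with $\phi$ replaced by $\min\{1,\max\{t/\varepsilon,0\}\}$, which amounts to rescaling. This function is at most $\mathbf 1\{t>0\}$. The resulting queries are bounded, so they converge along a sequence $\varepsilon\to0$ to a query $g^\mu\ge R$. A term with positive margin at $g^\mu$ eventually has evidence $1$ along the sequence. The inequality therefore passes to the limit.

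The final two inequalities of the lemma follow from (2). ∎

**Proof of Lemma 5.** Order statistics and minima preserve the Lipschitz property, so $h$ is 1-Lipschitz. Let $j$ attain $a(p)$. At least $k_j$ points of $A$ have $d(p,x)\le a(p)-\epsilon_j$, and these points have $d(p',x)-\epsilon_j\ge d(p,p')-a(p)$. Hence $a(p)+b(p')\ge d(p,p')$. Since $h=a+r\ge b-r$, we get $h(p)+h(p')\ge d(p,p')$.

If $h(p)-d(p,x)>r+\epsilon_j$, then $d(p,x)+\epsilon_j<a(p)$. This holds for at most $k_j-1$ points of $A$. If $d(p,x)-h(p)>r+\epsilon_j$, then $d(p,x)-\epsilon_j>b(p)$, which also holds for at most $k_j-1$ points. ∎

### B.2 Memory and accuracy proofs

**Proof of Lemma 6.** Only one table is stored. By Lemma 19, a given pair fails at level $i$ with probability at most $\delta/(2n^2(i+1)^2)$. Sum over pairs and levels. ∎

We now fix accurate tables and analyze Algorithm 1. Expectations within a round are conditional on earlier rounds.

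**Lemma 15.** Let $\zeta=f(p)-y$. Then $\mathbb EZ$ has the sign of $\zeta$, and $\phi(|\zeta|)/3\le|\mathbb EZ|\le2\phi(|\zeta|)$. Also $\mathbb E[(1+|Z|)^2e^{1+|Z|}]\le B_0$ for a universal constant $B_0\ge1$.

*Proof.* Let $\eta$ and $\eta'$ be the two noise terms. By independence,

$$\mathbb EZ=\zeta\,\mathbb E\,(1+|\zeta+\eta'|)^{-1}.$$

Since $\mathbb E|\eta'|\le1$, Jensen's inequality gives $|\mathbb EZ|\ge|\zeta|/(2+|\zeta|)\ge\phi(|\zeta|)/3$. The ratio $|\zeta|/(1+|\zeta+\eta'|)$ is at most $\min\{|\zeta|,1+|\eta'|\}$, which gives the upper bound. Finally, $|Z|\le1+|\eta-\eta'|$, and $\eta-\eta'$ is $\sqrt2$-subGaussian. ∎

Set $\lambda=1/(12B_0)$ and $C_1=48(24B_0+17)$. The exponent $s_x=\lambda u_xZ-\lambda u_x^2/6$ satisfies $|s_x|\le\lambda|u_x|(1+|Z|)$. Using $e^{\pm s}\le1\pm s+s^2e^{|s|}$, we obtain

$$\mathbb Ee^{s_x}\le1+\lambda u_x\mathbb EZ-\frac{\lambda u_x^2}{12},\qquad \mathbb Ee^{-s_x}\le1-\lambda u_x\mathbb EZ+\frac{\lambda u_x^2}4.\tag{5}$$

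**Lemma 16.** On every query, the values $v_t$ used in the rounds of Algorithm 1 satisfy $\mathbb E\sum_tv_t\le C_1L$.

*Proof.* Let $W_t$ be the total weight after round $t$. Fix a round, and put $\bar u=\sum_x\mu(x)u_x$ and $\theta=\phi(R-f(p))$. We have $\sum_x\mu(x)u_x^2=v$, so $|\bar u|\le\sqrt v$. Property (3) holds for any table of numbers. Thus either $\bar u=0$, or $\bar u<0$ and $y=R$. In both cases Lemma 15 gives $\bar u\,\mathbb EZ\le2\sqrt v\,\theta$. By (5) and $\log z\le z-1$,

$$\mathbb E\log(W_t/W_{t-1})\le\lambda\big(2\sqrt v\,\theta-v/12\big).$$

Let $\rho_t$ be the conditional probability that this round's audit returns. If $\theta<\theta_0$, then $2\sqrt v\,\theta\le v/24$. Otherwise some level $j$ has $\theta_j\le\theta<2\theta_j$. Then $f(p)\le R-\theta_j$, so the audit at that level returns with probability at least $1-e^{-L}\ge1/2$. Hence $\rho_t\ge\pi_j/2\ge0.12\sqrt v\,\theta/L$. In either case,

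$$\mathbb E\log(W_t/W_{t-1})\le\lambda\,(17L\rho_t-v_t/24).\tag{6}$$

Let $\tau$ be the minimum of the last round and a fixed horizon, and let $\Sigma=\mathbb E\sum_{t\le\tau}v_t$. An audit returns at most once, so $\mathbb E\sum_{t\le\tau}\rho_t\le1$. Summing (6),

$$\mathbb E\log W_\tau\le\log n+17\lambda L-\lambda\Sigma/24.$$

For a lower bound, note that $W_{\tau-1}>\delta/2$. By Jensen's inequality,

$$\log(W_t/W_{t-1})\ge\sum_x\mu(x)s_x\ge-\lambda\sqrt{v_t}\,(1+|Z_t|).$$

Moreover,

$$\mathbb E\big[\sqrt{v_\tau}(1+|Z_\tau|)\big]\le\Big(\mathbb E\sum_{t\le\tau}v_t(1+|Z_t|)^2\Big)^{1/2}\le\sqrt{B_0\Sigma}\le\frac\Sigma{48}+12B_0.$$

Combining these bounds gives

$$\Sigma/48\le12B_0\log(2n/\delta)+17L+12B_0\le(24B_0+17)L.$$

Let the horizon tend to infinity. ∎

**Proof of Lemma 7.** Consider Algorithm 1, and suppose $f(x)\le r$. Then $|f(p)-\hat d(p,x)|\le r+\xi$. So whenever $u_x\ne0$, the number $\zeta=f(p)-y$ has the sign of $u_x$, and $|\zeta|\ge|u_x|$. Lemma 15 gives $u_x\mathbb EZ\ge u_x^2/3$. By (5), $1/w_x$ is a nonnegative supermartingale that starts at $1$. Returning NONE requires $1/w_x\ge2/\delta$, which has probability at most $\delta/2$ by Lemma 19.

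If $f(p)\ge R$, an audit at level $j$ returns with probability at most $e^{-L-2j}$. By Lemma 16, the probability of ever returning such a pivot is at most

$$\mathbb E\sum_t\sum_{j\ge0}\frac{2^jv_t}{100L}\,e^{-L-2j}\le\frac{C_1e^{-L}}{50}\le\frac\delta2.$$

For Algorithm 2, regard all $nJ$ estimates of epoch $J$ as drawn in advance. Let $\mathcal E_J$ be the event that $|\hat f_{p,j}-f(p)|\le\epsilon_j/8$ for all $p$ and $j$. It fails with probability at most $2nJe^{-L_J}=\delta/(32J^2)$. On $\mathcal E_J$, we have $\ell\le f$ by (1), and $f(\hat x)\le\hat f_{\hat x,J}+\epsilon_J/4$. So an answer returned in this epoch is correct. Sum over $J$. ∎

### B.3 Query Time Complexity

The lower bounds use the following lemma.

**Lemma 17.** Let $\sigma\in\{0,1\}$. Suppose an algorithm stops with an output in a given set with probability at least $1/2$ on $g$, and with probability at most $1/5$ on $f$. Let $t_p$ be its expected number of calls to $p$ on $g$, assumed finite. Then

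$$\sum_pt_p\,\phi(|f(p)-g(p)|)^2\ge1/10.$$

*Proof.* Call $p$ *far* if $\phi(|f(p)-g(p)|)=1$. We may assume that the far pivots have $\sum t_p<1/10$. Let $\mathcal E$ be the event that the output is in the set and no far pivot is called. Then $\mathbb P_g(\mathcal E)\ge0.4$.

Let $f'$ equal $g$ on the far pivots and $f$ elsewhere. It need not be a query. We have $\mathbb P_{f'}(\mathcal E)=\mathbb P_f(\mathcal E)\le0.2$. If $\sigma=0$, then $f'=g$, a contradiction. If $\sigma=1$, Lemma 20 gives $\sum_{p\text{ not far}}t_p(f(p)-g(p))^2\ge4(0.2)^2>1/10$. ∎

**Proof of Theorem 8.** (a) Replacing $(d,r)$ by $(\hat d,r+\xi)$ lowers each margin by at most $2\xi$. Since $\phi$ is nondecreasing and 1-Lipschitz, it lowers $\sqrt{V_\mu(p,y)}$ by at most $2\xi$. All balanced values are at least $R$, so step 1 always finds

$$\sqrt v\ge K^{-1/2}-2\xi.\tag{7}$$

A round proceeds only when $\sqrt v\ge2\xi$, and then $v\ge1/(4K)$. By Lemma 16, the expected number of rounds is at most $4C_1KL$. The conditional expected number of calls in a round is at most

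$$2+\sum_j\pi_j\frac{9(L+2j)}{\theta_j^2}\le2+\frac{9\cdot48^2}{100}\sum_{j\ge0}2^{-j}(1+2j)=O(1).$$

(b) Let $g\ge R$ be a query. A correct algorithm returns NONE with probability at least $1-\delta$ on $g$, and with probability at most $\delta$ on each $g_x$. By Lemmas 3 and 17, the vector $(10t_p)$ is feasible in Definition 2. So the expected cost on $g$ is at least $C_r(g)/10$. Now apply Lemma 4.

(c) Take $g=g^\mu$. Since $g\le\max\{1,R\}$, every margin is at most $1$. Thus $|g_x(p)-g(p)|=\phi(|g(p)-d(p,x)|-r)$. For each $x$, Lemma 20 gives

$$\sum_pt_p\,\phi(|g(p)-d(p,x)|-r)^2\ge2\log\frac1{2.4\delta}.$$

So $\sum_pt_p\ge2C_r(g^\mu)\log\frac1{2.4\delta}$. Apply Lemma 4. ∎

**Proof of Remark 9.** Suppose all distances lie in $\{0,1/2,1\}$, and let $r=1/8$ and $R=1/4$. Say that $p$ *separates* $x$ and $x'$ if $d(p,x)\ne d(p,x')$. In that case one of the two has margin at least $1/8$, whatever the value $y$. For $y\ge R$, the point $p$ itself has margin at least $1/8$. So, for independent $x,x'\sim\mu$,

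$$\inf_{y\ge R}V_\mu(p,y)\ge\max\Big\{\frac{\mu(p)}{64},\ \frac{\mathbb P(p\text{ separates }x,x')}{128}\Big\}.\tag{8}$$

If $\mu$ has an atom of mass at least $1/2$, use the first term. Otherwise $x\ne x'$ with probability at least $1/2$, so a uniformly random pivot separates them with probability at least $1/6$. Hence $K\le768$.

Some vertex has degree at least $n/6$, while balls of radius $1/4$ are singletons. This gives the claim about the expansion and doubling constants.

On the query $d(x,\cdot)$, the only valid answer is $x$. An algorithm with expected cost $T$, aborted after $10T$ calls, identifies $x$ with probability at least $4/5$. Each call adds at most $1/2$ to the KL divergence between two such queries. Fano's inequality gives $4/5\le(5T+\log2)/\log n$. Together with Theorem 8(a) and (c), this proves the remark. ∎

We now analyze Algorithm 2. Call the low probe of $p$ *good* if $f(p)>\hat a(p)+r-\xi$. Call its high probe *good* if $f(p)<\hat b(p)-r+\xi$.

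**Lemma 18.** If $M>8\Gamma H(f)$ and $x^*\notin A$, then the good entries of the list have total weight at least $1/2$.

*Proof.* Let $a$ and $b$ be computed from the true metric. They are within $\xi$ of $\hat a$ and $\hat b$. If $b-a>2r$ somewhere, then the maximizer of $\hat b-\hat a$ has $\hat b-\hat a>2r-2\xi$. One of its two probes is then good.

Otherwise, Lemma 5 shows that $h=a+r$ is a query, and $h\ge r+\epsilon_J$. Let $\mu$ be uniform on $A$. Grouping the values of $\phi$ into $[0,\epsilon_J]$ and the intervals $(\epsilon_j,\epsilon_{j-1}]$ gives

$$V_\mu(p,h(p))\le\frac1M+\sum_{j=1}^J4^{1-j}\,\frac{2(k_j-1)}{|A|}.$$

Each summand is at most $8/M$. It vanishes unless $4^j>M/n$, which holds for at most $\lceil\log_4n\rceil$ indices. So the right side is at most $8\Gamma/M$. By (2), $C_r(h)\ge M/(8\Gamma)>H(f)$, and $h$ is not admissible. Hence there is a $t$ with

$$k:=|\{z:h(z)\le t\}|>4N_f(t).$$

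The $k$ pivots with the smallest $\hat a$ all have $\hat a\le t-r+\xi$. The low probe of such a pivot has weight at least $1/k$, and it is good if $f(p)>t$. It remains to show that at most $k/2$ of these pivots have $f(p)\le t$.

If $N_f(t)\ge1$, their number is at most $N_f(t)+1\le2N_f(t)<k/2$. If $N_f(t)=0$, the only possibility is $x^*$. But then each $x\in A$ has $d(x^*,x)\ge f(x)-r>t-r$. So $\hat a(x^*)>t-r+\epsilon_J-\xi>t-r+\xi$, and $x^*$ is not among the $k$ pivots. ∎

**Proof of Theorem 11.** (a) Consider an epoch with $M>8\Gamma H(f)$. Fix its estimates, and assume that they satisfy $\mathcal E_J$. The algorithm's random choices are independent of them. Let

$$S=\{x:\ell(x)\le r+\epsilon_J/2\}.$$

This set contains $x^*$, only shrinks, and is an initial segment of the sorted order.

For a good probe $(p,j)$, at least $k_j$ points of $A$ have $|f(p)-\hat d(p,x)|>r+\epsilon_j-\xi\ge r+7\epsilon_j/8$. After the probe is executed, these points have $\ell(x)>r+\epsilon_j/2$, so they are outside $S$.

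Suppose $|S|\ge2$, and choose $i\ge1$ with $2^i\le|S|<2^{i+1}$. The blocks ending at ranks $2^{i-1}$ and $2^i$ both lie in $S$, and each has more than $|S|/8$ points. One of them, $A$, omits $x^*$. There are at most $\Gamma$ blocks, and the list has total weight at most $\Gamma$. Also $4^{-j}k_j\ge|A|/M$. By Lemma 18, the expected number of points that leave $S$ in one step is at least

$$\frac1\Gamma\cdot\frac1{2\Gamma}\cdot\frac{|A|}M\ge\frac{|S|}{16\Gamma^2M}.$$

After $\lceil16\Gamma^3M\rceil$ steps, we therefore have $\mathbb E(|S|-1)\le ne^{-\Gamma}\le1/16$. If $S=\{x^*\}$, then $\hat x=x^*$ and $\hat f_{\hat x,J}+\epsilon_J/4\le r+3\epsilon_J/8$, so the algorithm returns. Including the chance that $\mathcal E_J$ fails, the epoch returns with probability at least $7/8$.

Each step costs at most $129L_J$ calls in expectation, so epoch $J$ costs $O(4^J\Gamma^3L_J)$. Let $J_0$ be the first epoch with $4^{J_0}>8\Gamma H(f)$. Epoch $J_0+i$ is reached with probability at most $8^{-i}$. The total expected cost is therefore $O(4^{J_0}\Gamma^3L_{J_0})$, which is the stated bound.

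(b) Take an algorithm for $\mathcal Q(r,5N)$ with worst-case expected cost $T$, and abort it if it requests more than $10T$ calls. By Markov's inequality, it still succeeds with probability at least $4/5$ on the class.

Let $g$ be admissible and let $x\in X$. By neutrality, some $f'\in\mathcal Q(r,N)$ has nearest neighbor $x$. Since $f'\le r+d(x,\cdot)$, at most $N(t)$ points $z\ne x$ have $r+d(x,z)\le t$. At most $4N(t)$ points have $g(z)\le t$. By Lemma 3, $g_x\in\mathcal Q(r,5N)$.

Run the aborted algorithm on $g$, so that $\sum_pt_p\le10T$. All points except at most one, $x_0$, are output with probability at most $1/2$. For $x\ne x_0$, apply Lemma 17 to $g$, $g_x$ and the set of outputs other than $x$, counting an abort as an output. This gives

$$\sum_pt_p\,\phi(|g(p)-d(p,x)|-r)^2\ge1/10.\tag{9}$$

The point $x_0$, used as its own pivot, has margin at least $\Delta$. Hence $C_r(g)\le100T+\phi(\Delta)^{-2}$ for every admissible $g$.

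Finally, take $g=\max\{f,R\}$. It equals $R$ at two or more points, so it equals $R$ at some $x\ne x_0$. By (1), every margin of this $x$ is at most $\Delta$. Then (9) gives $10T\phi(\Delta)^2\ge1/10$. Thus $\phi(\Delta)^{-2}\le100T$, and $H(f)\le200T$. ∎

**Proof of Corollary 12.** Let $g$ be admissible. Using each point as its own pivot gives $C_r(g)\le\sum_z\phi(g(z)-r)^{-2}$. The $i$-th smallest value of $g$ is at least the $\lceil i/4\rceil$-th smallest value of $f$ on $X\setminus\{x^*\}$. This proves the first bound.

For the second, it suffices to find $O(c^4)$ pivots such that each point has margin at least $\Delta/10$ at one of them. Let $x_0$ minimize $g$, and put $D=g(x_0)\ge r+\Delta$.

Suppose $D\le5r$. Points at distance at least $2D$ from $x_0$ have margin at least $\Delta$ at $x_0$. The others have $g\le3D\le16r$. The ball of radius $r$ about $q$ contains two points of $X\cup\{q\}$, so there are at most $4N_f(16r)\le8c^4$ of these. Use each as its own pivot.

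Suppose $D>5r$. Points at distance at least $1.3D$ from $x_0$ have margin at least $0.1D$ at $x_0$. Among the others, take a maximal set $\Pi$ with pairwise distances greater than $0.7D$. Each remaining point is within $0.7D$ of some $p\in\Pi$, and has margin at least $0.1D$ there. The balls of radius $0.35D$ about the points of $\Pi$ are disjoint. They all lie within $2.95D<2^4\cdot0.35D$ of the center of the least populated one. Hence $|\Pi|\le c^4$. ∎

### B.4 Build Time Complexity

**Proof of Theorem 13.** (a) Building all levels up to $i$ costs $O(n^24^i\log(n(i+1)/\delta))$. By (7), Algorithm 1 halves $\xi$ only when $4\xi>K^{-1/2}$. So it always has $\xi>1/(8\sqrt K)$. Algorithm 2 needs level $J+3$ in epoch $J$, and it reaches epoch $J_0+i$ with probability at most $8^{-i}$. Both bounds follow.

(b) Let $l=\log_2s$. The space contains $G=\lfloor n/(3s)\rfloor$ *groups* of $s$ items, $m=\lfloor n/(3l)\rfloor\ge s$ *teams* of $l$ helpers, and $\lceil\log_2n\rceil$ *beacons*. The remaining points are fillers. Give distinct binary labels of length $\lceil\log_2n\rceil$ to the groups, helpers and fillers. Each item inherits its group's label and also has its own $l$-bit index within the group. Each group independently chooses a uniformly random team. Distances are as follows.

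- Beacon $i$ is at distance $1/2$ from the points whose label has bit $i$ equal to 1.
- Helper $i$ of a group's team is at distance $1/2$ from the items of that group whose index has bit $i$ equal to 1.
- All other distinct pairs are at distance $1$.

This is a metric, since all nonzero distances lie in $[1/2,1]$.

To bound $K$, by (8) we may assume that $\mu$ has no atom of mass at least $1/2$. Let $\Pi$ consist of the beacons and the team of the heaviest group. Two distinct points are separated by some pivot of $\Pi$ unless they lie together in one of the other groups. Each of those groups has mass at most $1/2$. So independent $x,x'\sim\mu$ are separated by some pivot of $\Pi$ with probability at least $1/2$. By (8), $K\le256|\Pi|=O(\log n)$.

Now let the query be $d(x,\cdot)$ for a uniformly random item $x$. The only valid answer is $x$. A *test* of a team for a group is a call between a helper of that team and an item of that group. The query counts as an item of its group. We help the scheme by revealing whether each tested team is the chosen one, and by revealing the group of $x$ when the query arrives. Until a group's team is found, it is uniform among the teams untested for that group.

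Call a group *exposed* if preprocessing finds its team or tests at least $m/2$ teams for it. At most $2P/m$ groups meet the second condition. A test made before that point finds the team with probability at most $2/m$. So at most $4P/m$ groups are exposed in expectation, and the group of $x$ is exposed with probability at most $4P/(mG)$.

Suppose it is not exposed. Fix the preprocessing history, the scheme's coins and the other groups' teams. Until the scheme tests the right team for this group or measures $f(x)$, it follows one fixed sequence of calls, which ends in one fixed output. That sequence tests the right team with probability at most $2Q/m$. It measures $f(x)$ or outputs $x$ with probability at most $(Q+1)/s$. Therefore

$$\frac9{10}\le\frac{4P}{mG}+\frac{3(Q+1)}s.$$

So either $P\ge mG/10\ge n^2/(360sl)$, or $Q\ge s/6-1$. ∎

### B.5 Exact distances

**Proof of Theorem 14.** By (1), each deleted point has $\alpha f(x)\ge U$, and $U$ never increases. So the output is correct.

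Suppose that a round deletes fewer than $k$ points. Then $U>0$. Put

$$r=\max\{0,\ f(p_1)-a(p_1),\ f(p_2)-a(p_2),\ b(p_2)-f(p_2)\}.$$

If any of the last three terms were at least $U/\alpha$, then at least $k$ points would have been deleted. So $\alpha r<U$. The choice of $p_2$ gives $b-a\le2r$ everywhere. The choice of $p_1$ gives $h=a+r\ge f(p_1)\ge U$ everywhere. For $\mu$ uniform on the set $A$ at the start of the round, Lemma 5 yields

$$V_\mu(p,h(p))\le2(k-1)/|A|<2/M\quad\text{for all }p.$$

Thus $M<2K(r,U)\le2K_\alpha$ whenever $M$ is doubled, and $M\le4K_\alpha$ throughout. There are at most $\log_2(4K_\alpha)$ doubling rounds. Every other round removes at least a $1/(4K_\alpha)$ fraction of $A$, so there are at most $4K_\alpha\log n+1$ of those. Each round makes two calls.

For the lower bound, take an $\alpha$-approximation algorithm with worst-case expected cost $T$. One more call, to its output, solves the $(r,R)$-near neighbor problem for any $R>\alpha r$. By Theorem 8(b), $T+1\ge K_\alpha/30$. The algorithm must also distinguish two queries $d(x,\cdot)$ and $d(x',\cdot)$, so it makes a call with probability at least $4/5$. Hence $T+1\le\frac94T$, and $T\ge K_\alpha/70$. ∎

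## C External results used in proofs

Besides the minimax theorem and Fano's inequality, we use the following standard results.

**Lemma 19 (SubGaussian tail bound and Ville's inequality).** The average of $m$ independent, zero-mean, 1-subGaussian variables is at least $\varepsilon>0$ with probability at most $e^{-m\varepsilon^2/2}$, and likewise for the lower tail. A nonnegative supermartingale that starts at $1$ ever reaches $z>0$ with probability at most $1/z$.

**Lemma 20 (Kaufmann et al., 2016, Lemma 1).** Let $f$ and $g$ be arbitrary vectors of means, observed with standard Gaussian noise. Let $t_p$ be an algorithm's expected number of calls to $p$ under $g$, and let $\mathcal E$ be an event determined when the algorithm stops. Then

$$\tfrac12\sum_pt_p\,(f(p)-g(p))^2\ge\mathrm{kl}\big(\mathbb P_g(\mathcal E),\mathbb P_f(\mathcal E)\big),$$

where $\mathrm{kl}$ is the binary relative entropy. It satisfies $\mathrm{kl}(u,v)\ge2(u-v)^2$ and $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$.

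The cited statement assumes that the algorithm stops almost surely. Our events all imply stopping, so for them the inequality extends to every algorithm by truncating at a finite horizon and passing to the limit.
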